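# A Sharp Factor of Two in the Peak Ancilla Noise of Hamiltonian Self-learning Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-learning machine based on Hamiltonian Echo Backpropagation needs operations that are not canonical, such as time reversal, the decay step and contractive activation functions. They are realized with ancillary modes, which in the standard designs absorb an intensity comparable to that of the signal. We determine how small this intensity can be for classical ancillas that start anywhere in a small noise disc, allowing arbitrary smooth Hamiltonians. For every smooth non-canonical operation, the worst-case intensity of some ancilla must double during the evolution. Otherwise the error stays above a positive constant, however many ancillas are used. The factor two is sharp for every non-canonical, orientation-preserving smooth embedding of a ball, including the time reversal of an even number of modes. With enough ancillas, any larger factor is attained with an error of the order of the noise amplitude. We also bound the trade-off between this factor and the number of ancillas, and find it exactly for a family of attenuators.

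## I. Introduction

Physical learning machines promise to replace digital arithmetic by the natural dynamics of waves. López-Pastor and Marquardt showed that any time-reversible Hamiltonian system can also be trained by its own dynamics [1]. Their scheme, Hamiltonian Echo Backpropagation (HEB), has since been extended to time-dependent signals [2] and placed in a general theory of physical backpropagation [3].

Not every ingredient of HEB is Hamiltonian. The time-reversal operation changes the sign of the Poisson brackets, while the decay step and the usual activation functions contract phase space. The remedy of Ref. [1] is to couple the signal to ancillary modes, an idea called *pseudo-dissipation* when it is used inside the network. These ancillas leave with a sizeable copy of the signal, which must be time-reversed or erased. Accordingly, the energy dissipated in a training step is estimated there to be of the order of the energy of the pulses.

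How much does an ancilla really have to absorb? Liouville's theorem gives little guidance. It allows a contraction to be shared among many ancillas, each of which is hardly disturbed, and it assigns no cost to time reversal, which preserves volume.

In this work we show that there is a threshold. If no ancilla may double its initial noise intensity, only canonical operations can be realized accurately. If sufficiently many ancillas may slightly more than double it, every orientation-preserving smooth embedding of a ball can be realized. Their intensity is then set by the noise and is independent of the signal.

After giving the definitions and discussing earlier work, we state the results, present the construction and prove the lower bound. We then return to the ingredients of HEB.

## II. Pseudo-dissipation with noisy ancillas

### Definitions

The signal consists of $n$ modes $z_j=x_j+iy_j$, and there are $k$ ancillary modes $w_1,\dots,w_k$. Hamilton's equations read $\dot x=\partial_yH$, $\dot y=-\partial_xH$, and $\omega$ is the symplectic form. A smooth map is *canonical* if it preserves $\omega$.

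A *device* is the flow $\Phi_t$, $0\le t\le1$, of a smooth time-dependent Hamiltonian on $\mathbb C^n\times\mathbb C^k$. Devices can be concatenated. Only bounded sets of trajectories matter, so we cut off Hamiltonians away from them whenever convenient.

Let $f$ be the desired operation on a compact convex set $K\subset\mathbb C^n$ with nonempty interior. A device is a **$(\sigma,\rho,\delta)$-realization** of $f$ if every trajectory with $z(0)\in K$ and all $|w_i(0)|\le\sigma$ satisfies

$$
|z(1)-f(z(0))|\le\delta,\qquad |w_i(t)|^2\le\rho\sigma^2\quad\text{for all }i,t. \tag{1}
$$

The **noise factor** $\rho_k(f)$ is the infimum of those $\rho$ for which, given any $\delta>0$, such a realization with $k$ ancillas exists for all sufficiently small $\sigma$. It measures the peak intensity in the worst case. By definition, an upper bound on $\rho_k$ passes to uniform limits of operations.

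Requiring time-reversal symmetry would change nothing. We can first shift $y_1$ by a large amount $R$, using the symmetric Hamiltonian $-Rx_1$. The correspondingly shifted Hamiltonian of the device is supported in $y_1>0$, so adding its mirror image makes it symmetric without affecting our trajectories. Finally we shift back. The ancillas do not move during the shifts.

### Earlier work

The closest precedent is Guth's "catalyst map" [4]. It uses a well-prepared mode to squeeze a second mode by an arbitrary factor, at the price of losing control over a third. Hind and Kerman found that the sharp threshold for this task is a doubling of the area of the catalyst [5]. Fukaya, Oh, Ohta and Ono, extending work of Hind, proved a bound on displacement energies below the same threshold for any number of small modes [6]. These results concern whether one set fits into another, or can be moved off itself. They do not prescribe where individual points go.

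Pointwise control is provided by Gromov's $h$-principle for symplectic submanifolds [7] and by its quantitative version, with which Buhovsky and Opshtein contracted a symplectic disc [8]. In our language those statements concern ancillas prepared exactly at zero, and they do not bound a noise factor. If a small fraction of the initial conditions may be discarded, volume is the only obstruction [9], so the worst case in Eq. (1) matters.

Our main new ingredient is an embedding that follows a prescribed map and still has the optimal thickness. It descends from symplectic folding [10], in particular from the multiple foldings of Schlenk [11] and Hind [12]. Our lower bound combines Ref. [6] with the method by which Eliashberg, Ekeland and Hofer deduce rigidity from non-squeezing (see Ref. [13]).

## III. Overview of the results

**Theorem 1 (the noise must double)** – *Let $f$ be smooth and not canonical on $K$. There is a $\delta_0>0$, depending only on $f$ and $K$, such that every $(\sigma,\rho,\delta_0)$-realization of $f$ has $\rho\ge2$, whatever the values of $k$ and $\sigma$.*

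**Theorem 2 (doubling is enough)** – *Let $f$ be an orientation-preserving smooth embedding of a closed ball $B\subset\mathbb C^n$ into $\mathbb C^n$. There is an integer $\ell=\ell(f)\ge1$ with the following property. For every $k\ge1$ and $\rho>2^{\lceil\ell/k\rceil}$ there is a constant $C$ such that $f$ has a $(\sigma,\rho,C\sigma)$-realization with $k$ ancillas for all sufficiently small $\sigma$.*

A canonical embedding of a ball extends to a Hamiltonian flow [11]. For the maps of Theorem 2 and all $k\ge\ell(f)$, we therefore obtain

$$
\rho_k(f)=\begin{cases}1&\text{if }f\text{ is canonical},\\ 2&\text{otherwise}.\end{cases} \tag{2}
$$

For non-canonical $f$, the order $\sigma$ of the error is also optimal (Sec. V C).

When ancillas are scarce, volume matters too. For an orientation-preserving embedding, let

$$
b=\max\{0,\,-\log_2\min_B\det Df\}
$$

be the number of bits by which it contracts phase space.

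**Theorem 3 (few ancillas)** – *Let $f$ be as in Theorem 2 and $k\ge1$. Then $\rho_k(f)\ge2^{b/k}$. Moreover:*

*(a) For the attenuator $f(z)=z/\sqrt m$ on $n$ modes, with an integer $m\ge2$ and $k$ dividing $n$, one has $\rho_k(f)=m^{n/k}$.*

*(b) Let $n\ge2$, and add $n$ spectator signal modes whose arbitrary content must be restored. The operation $f\times\mathrm{id}$ on $B\times B$ satisfies*

$$
2^{b/k}\le\rho_k(f\times\mathrm{id})\le2^{\lceil(b+N_n)/k\rceil},
$$

*where $N_n$ depends only on $n$.*

Thus, in the presence of spectators, reaching the factor two takes one ancilla per contracted bit, up to an additive constant. This constant does not depend on the depth or complexity of the network that defines $f$.

These theorems concern the values of an operation, which is all that matters for the time-reversal and decay steps. A block that must also backpropagate the error signal has a different cost, which we determine for strict contractions in Sec. VI C.

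## IV. Realizing an operation at the noise level

### A. Elementary operations

We call a smooth map of $\mathbb C^n$ *elementary* if it changes only one quadrature. After a canonical relabelling it has the form

$$
f(x,y,\zeta)=(x,F(x,y,\zeta),\zeta),
$$

where $\zeta$ collects the other $n-1$ modes. Its *slope* is $\partial_yF$.

**Lemma 1** – *Let $m\ge2$ be an integer, let $f$ be elementary with slope greater than $1/m$ everywhere, and let $\rho>m$. On any ball $K$, the map $f$ has a $(\sigma,\rho,C\sigma)$-realization with one ancilla for all sufficiently small $\sigma$, with $C$ independent of $\sigma$.*

Let us first explain the idea. The Hamiltonian $-xv(z)$ pushes $y$ with velocity $v$, but it also produces a back-action proportional to $x$. We will use $-(x-c)v(z)$, where $c$ is a rounded value of $x$. The push is unchanged and the back-action becomes small. The ancilla acts as a dial with $m$ positions that records the last digit of $c$. This keeps apart the trajectories that use different values of $c$. The difficulty lies with inputs for which the dial is between two positions.

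To set up the proof, let $F_t=(1-t)y+tF$, and let $f_t$ be the corresponding elementary diffeomorphism. Define the velocity $v_t$ by $\partial_tF_t=v_t\circ f_t$. Take a ball $K'$ slightly larger than $K$, and cut off $v_t$ far from the sets $f_t(K')$. On $K'\times[0,1]$ the inverse slope $\kappa=1/\partial_yF_t$ lies in an interval $[\kappa_0,\kappa_1]$ with $0<\kappa_0\le1\le\kappa_1<m$. Fix $\alpha>0$ such that

$$
\kappa_1\alpha<\min\{\kappa_0,\;m-\kappa_1\}. \tag{3}
$$

We use the rescaled variables $s=x/\sigma$ and $u=w/\sigma$. All constants implied by $O(\cdot)$ are independent of $\sigma$.

### B. The three steps

**1) Preparing the dial.** Divide the disc $|u|^2<\rho$ into $m$ equal open sectors $\Sigma_j=e^{2\pi ij/m}\Sigma_0$, with $j$ taken modulo $m$. Each has area $\pi\rho/m>\pi$. In two dimensions, Moser's theorem [13] therefore provides a Hamiltonian flow, supported inside $|u|^2<\rho$, that moves the closed unit disc onto a set $D\subset\Sigma_0$. We apply it to the ancilla.

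Choose a smooth function $\chi_0$ with values in $[0,1]$, compactly supported in $\Sigma_0$ and equal to $1$ near $D$. Let $\chi_j$ be its rotated copy in $\Sigma_j$, and let $\chi=\chi_0+\dots+\chi_{m-1}$.

**2) Recording the digit.** Let $\tau$ be a smooth nondecreasing staircase function with $\tau(s+1)=\tau(s)+1$ and $\tau=1$ on $[\alpha,1]$. For unit time, apply

$$
H=-\frac\pi m\,\tau(x/\sigma)\,|w|^2 .
$$

This rotates the ancilla by the angle $2\pi\tau(s)/m$, leaves $x$ and $\zeta$ unchanged, and shifts $y$ by $O(\sigma)$.

Let $\mathcal N$ be the compact set of states that can occur after this step. A state of $\mathcal N$ with $s\in[j,j+1]$ has $u$ in $\Sigma_j$, in $\Sigma_{j+1}$, or on the ray between them. If $s\in[j+\alpha,j+1]$, then $\chi_{j+1}=1$ near $u$.

**3) Pushing.** A state of $\mathcal N$ with $s\in[j,j+1)$ is evolved under

$$
H^j_t=-\big(x-c_j(w)\big)\,v_t(z),\qquad c_j(w)=\sigma\big[\,j+1-\chi_j(w/\sigma)\big]. \tag{4}
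$$

We must show that this gives the right output, and that a single Hamiltonian generates all these trajectories.

### C. Analysis of the pushing step

In this subsection, time zero is the start of step 3.

**The motion** – The ancilla enters Eq. (4) only through $\chi_j$. It therefore moves along a level curve of $\chi_j$, and it is at rest wherever $\chi_j=0$. In particular, it stays in $|u|^2<\rho$. The numbers $c=c_j(w)$ and $\lambda=\chi(u)$ are conserved. If $\lambda>0$, so is the sector containing $u$.

The signal follows the Hamiltonian $-(x-c)v_t$ with constant $c$:

$$
\dot x=-(x-c)\,\partial_yv_t,\qquad \dot y=v_t+(x-c)\,\partial_xv_t,\qquad \dot\zeta=O(|x-c|).
$$

Initially $|x-c|\le\sigma$. The first equation keeps $x-c$ of order $\sigma$, and Grönwall's inequality gives

$$
z(t)=f_t(z(0))+O(\sigma). \tag{5}
$$

Since $\partial_t\log\partial_yF_t=(\partial_yv_t)\circ f_t$, integrating the first equation gives the sharper estimate

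$$
\frac{x(t)}\sigma=X+O(\sigma),\qquad X:=\frac c\sigma+\kappa\Big(s-\frac c\sigma\Big). \tag{6}
$$

Here $s$ is the initial value and $\kappa=1/\partial_yF_t(z(0))$.

**Trajectories do not collide** – Suppose that two trajectories starting in $\mathcal N$ meet at time $t$. They have the same $\lambda$. By Eq. (5), their initial signals differ by $O(\sigma)$, so Eq. (6) holds for both with one common value of $\kappa$. Their values of $X$ then differ by $O(\sigma)$. We claim that they have the same $c$ when $\sigma$ is small.

Let $j=\lfloor s\rfloor$. Call an initial state *leaving* if $\chi_j(u)>0$, and *arriving* otherwise. Give it an integer label $l$ as follows.

| Type | Label | Range of $s$ | $c/\sigma$ |
|---|---|---|---|
| arriving | $l=j+1$ | $[l-1,\,l)$ | $l$ |
| leaving | $l=j$ | $[l,\,l+\alpha)$ | $l+1-\lambda$ |

If $\lambda>0$, the ancilla lies in $\Sigma_l$ for either type. The labels $l,l'$ of the two colliding states are then congruent modulo $m$.

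*Case $\lambda=1$.* For both types, $c/\sigma=l$ and $X\in l+[-\kappa,\kappa\alpha]$. By Eq. (3),

$$
|l-l'|\le\kappa_1(1+\alpha)+O(\sigma)<m .
$$

Hence $l=l'$, and the values of $c$ agree.

*Case $\lambda<1$.* An arriving state must now have $s<l-1+\alpha$, since otherwise $\lambda$ would equal $1$. With $d=1-\lambda+\kappa\lambda$, we find

$$
X\in l-\kappa+[0,\kappa\alpha]\quad\text{(arriving)},\qquad X\in l-\kappa+d+[0,\kappa\alpha]\quad\text{(leaving)}.
$$

If the two states have the same type, then $|l-l'|\le\kappa_1\alpha+O(\sigma)<1$, and again the values of $c$ agree.

If they have different types, then $\lambda>0$, so $d$ lies within $\kappa_1\alpha+O(\sigma)$ of a multiple of $m$. But $d$ is a convex combination of $1$ and $\kappa$, so it lies in $[\kappa_0,\kappa_1]$. This contradicts Eq. (3) and proves the claim.

The two signals thus obey the same differential equation and agree at time $t$. They agree initially, so both states have the same $j$. The flow of $H^j$ is injective, and hence the two initial states coincide.

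**A single Hamiltonian** – Consider a state of $\mathcal N$ on an interface $s=j$. Near its ancilla value we have $\chi_j=1$ and $\chi_{j-1}=0$, so $c_{j-1}=c_j=\sigma j$. The ancilla is at rest under both $H^{j-1}$ and $H^j$, and the two Hamiltonians agree near the whole trajectory.

Equation (4) therefore defines a smooth family of local diffeomorphisms $G_t$ near $\mathcal N$. The map $(t,p)\mapsto(t,G_t(p))$ is injective on the compact set $[0,1]\times\mathcal N$, hence on a neighbourhood of it. On the image of that neighbourhood, the functions $H^j_t$ fit together into one smooth function. We multiply it by a cutoff equal to $1$ near the trajectories and extend it by zero.

This Hamiltonian generates step 3. The ancilla stays in $|w|^2<\rho\sigma^2$ during all three steps, and Eq. (5) bounds the error. Lemma 1 is proved. ∎

### D. General operations

Suppose that $f$ is a composition of $\ell$ elementary maps of slope greater than $1/2$. We realize them one after another by Lemma 1, with $m=2$ and a factor $\rho_0>2$, using each ancilla at most $\lceil\ell/k\rceil$ times.

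An ancilla that has been used $q$ times enters its next stage with noise radius $\rho_0^{q/2}\sigma$. Its correlations with the signal are harmless, because the lemma covers all initial conditions. At each stage we take a ball containing a neighbourhood of the ideal intermediate signals. The stages are Lipschitz on these balls, so the total error is $O(\sigma)$. Choosing $\rho_0$ close to $2$ gives a realization for any

$$
\rho>2^{\lceil\ell/k\rceil}. \tag{7}
$$

It remains to factorize the map of Theorem 2. By the disc theorem [14], $f$ extends to a diffeomorphism of $\mathbb R^{2n}$ that is connected to the identity by a compactly supported isotopy. Subdividing the isotopy writes $f$ as a finite composition of diffeomorphisms $g$, each as $C^1$-close to the identity as we wish.

In real coordinates $\xi$, put

$$
g^{(i)}=(g_1,\dots,g_i,\xi_{i+1},\dots,\xi_{2n}).
$$

These maps are diffeomorphisms close to the identity. The map $g^{(i)}\circ(g^{(i-1)})^{-1}$ changes only the $i$-th coordinate, with slope greater than $1/2$. Composing these maps for $i=1,\dots,2n$ gives $g$. This proves Theorem 2. ∎

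## V. Analysis of the lower bound

### A. Non-squeezing in the presence of ancillas

The displacement energy of a set is the infimum of $\int_0^1(\max H_t-\min H_t)\,dt$ over compactly supported Hamiltonians that move it off its closure. It is invariant under canonical transformations of the ambient space. We use the following result, which is Theorem 1.4 of Ref. [6] after rescaling.

*Let $N,k\ge1$, $1<\rho'<2$ and $R^2>N\sigma^2$. Inside $M=\mathbb C^N\times\{|w_i|^2<\rho'\sigma^2\text{ for all }i\}$, the product of the open ball of radius $R$ in $\mathbb C^N$ with the polydisc $\{|w_i|<\sigma\}$ has displacement energy at least $\pi R^2/N$.*

**Lemma 2** – *Let $P\subset\mathbb C^N$ be the image of a closed ball of radius $R$ under an affine canonical map. Let $\xi_1,\xi_2$ be affine functions on $\mathbb C^N$ with $\{\xi_1,\xi_2\}=1$. Suppose that a device, started anywhere in $P\times\{|w_i|\le\sigma\}$, keeps all $|w_i|^2\le\rho\sigma^2$ with $\rho<2$, and ends in the cylinder $\xi_1^2+\xi_2^2\le r^2$. Then $r\ge R/\sqrt N$.*

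*Proof.* If $k=0$ or $\sigma\ge R/\sqrt N$, the initial set contains a canonical image of a ball of radius $R/\sqrt N$. The claim is then Gromov's non-squeezing theorem [15].

Otherwise, choose $\rho<\rho'<2$. The trajectories fill a compact subset of $M$, so the Hamiltonian can be cut off inside $M$. The final set therefore has displacement energy at least $\pi R^2/N$.

A disc of radius $r$ in the plane can be displaced with any energy above $\pi r^2$. Using such a Hamiltonian of $(\xi_1,\xi_2)$, cut off in the remaining variables, displaces the final set inside $M$. Hence $\pi r^2\ge\pi R^2/N$. ∎

### B. Every non-canonical operation squeezes

Choose an interior point $z_0$ of $K$ where $A=Df(z_0)$ is not canonical. Then $A$ changes the bracket of some pair of linear functions $a_1,a_2$. After rescaling one of them,

$$
\{a_1,a_2\}-\mu=1,\qquad \mu:=\{a_1\circ A,\,a_2\circ A\}.
$$

Adjoin an idle mode $(x_*,y_*)$ that the device does not touch, and put $N=n+1$. On the output, consider

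$$
\xi_1=a_1(z-f(z_0))+x_*,\qquad \xi_2=a_2(z-f(z_0))-\mu y_* .
$$

These satisfy $\{\xi_1,\xi_2\}=1$. Up to the error of the device and terms quadratic in $z-z_0$, their final values equal the initial values of

$$
a_1(A(z-z_0))+x_*,\qquad a_2(A(z-z_0))-\mu y_* .
$$

The bracket of these two functions is $\mu-\mu=0$. There are therefore affine canonical coordinates $(q,p)$ on $\mathbb C^N$, centred at $(z_0,0)$, in which both are linear functions of $q$ alone.

For $0<\gamma<1$, take the squeezed ball

$$
P=\{|q|^2/\gamma^2+\gamma^2|p|^2\le R^2\}.
$$

On it, $|q|\le\gamma R$ and $|p|\le R/\gamma$. If $R/\gamma$ is small, its projection to the signal lies in $K$. Any device with error $\delta$ then sends $P\times\{|w_i|\le\sigma\}$ into the cylinder of radius

$$
r=C_1\big[\gamma R+(R/\gamma)^2+\delta\big], \tag{8}
$$

where $C_1$ depends only on $f$ and $K$.

Choose first $\gamma$, then $R$, and then $\delta=\delta_0$ so small that each of the three contributions to $r$ is below $R/(3\sqrt N)$. None of these choices involves $k$ or $\sigma$. Lemma 2 excludes $\rho<2$, which proves Theorem 1. ∎

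### C. Two complements

**The error cannot be of smaller order than the noise** – Put $R=\sigma$ in Eq. (8). Gromov's theorem gives $r\ge\sigma$, whatever $\rho$ and $k$ are. Fixing $\gamma<1/(3C_1)$, we obtain $\delta\ge\sigma/(3C_1)$ for all small $\sigma$.

**A single ancilla cannot recover by the end of the pass** – Let $k=1$, and suppose that the error is at most $C\sigma$ along a sequence $\sigma\to0$. A fixed factor $\rho<2$ is then impossible even if it is required only at the final time.

Indeed, given $S>1$, put $R=S\sigma$ and $\gamma=1/S$ in Eq. (8). For small $\sigma$ we get $r\le R_2\sigma$, with $R_2\ge2$ independent of $S$. Rescaling by $1/\sigma$ gives a symplectic embedding

$$
B^2(1)\times B^{2N}(S)\to B^2(\sqrt\rho)\times B^2(R_2)\times\mathbb R^{2N-2},
$$

where the arguments are radii. Theorem 1.5 of Ref. [5] states that, for $N\ge2$, $\rho<2$ and fixed $R_2$, no such embedding exists when $S$ is large.

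## VI. Consequences for the ingredients of HEB

### A. The time-reversal operation

Phase conjugation of two modes is the map $(y_1,y_2)\mapsto-(y_1,y_2)$. Consider the shears $y_1\mapsto y_1+2y_2$ and $y_2\mapsto y_2-y_1$. Their product has trace $0$ and determinant $1$, so its square is $-1$. Four elementary maps of slope $1$ thus conjugate a pair of modes.

By Eq. (7) and Theorem 1, time reversal of an even number of modes has noise factor exactly $2$, and two ancillas per mode suffice. An odd number can be made even by adding an empty signal mode, which is not subject to the intensity bound.

The operation is linear, so we may rescale all fields. For any fixed $\rho>2$, the error per pair is at most $C\sigma$ on signals of amplitude up to $R$, provided that $\sigma/R$ is small. The constant $C$ does not depend on $R$. The intensity left to be erased is at most $2\rho\sigma^2$ per signal mode. For comparison, the parametric mirror of Ref. [1] leaves twice the signal intensity in its ancilla.

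### B. The decay step

The wave implementation of the decay step in Ref. [1] is a linear map of one mode with determinant $2^{-b}$, where $b>0$. Up to a canonical map it is $y\mapsto2^{-b}y$. We split this into $\lfloor b\rfloor+1$ equal factors, each of slope greater than $1/2$. That many ancillas give the noise factor $2$, and Theorem 3 shows that at least $b$ are needed for it.

All steps of HEB are smooth. With these realizations of the mirrors and of the decay step, the outcome of one training iteration therefore changes only by $O(\sigma)$ on bounded sets of fields.

### C. The nonlinear core

A block inside the core has a second task. At input $z$, with error signal $e$ and ancillas started at zero, its *echo* is the signal part of

$$
\Phi_1^{-1}\big(\Phi_1(z,0)+(e,0)\big).
$$

Backpropagation requires this to be close to $z+Df(z)^\sharp e$. Here $A^\sharp$ is defined by $\omega(A^\sharp e,a)=\omega(e,Aa)$, and it has the same norm as $A$. An accurate output does not guarantee an accurate echo.

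**Theorem 4 (trained blocks)** – *Let $f:\mathbb C^n\to\mathbb C^n$ be smooth with $\|Df\|\le L<1$, and let the ancillas start at zero.*

*(a) There is a device with $n$ ancillas whose output on the unit ball is exactly $f$ and whose echo is $z+Df(z)^\sharp e+O(|e|^2)$.*

*(b) For any device with fewer than $n$ ancillas and any $0<r\le1$, the output or the echo has an error greater than $(1-L)r/2$ for some $|z|\le r/2$ and $|e|\le r$.*

No intensity bound is imposed here. The layered designs of Ref. [1] use fresh ancillas in every layer. Theorem 4 shows that one ancilla per mode is optimal for a strictly contractive layer, and that the same number serves a strictly contractive block of any depth.

## VII. Conclusions

For orientation-preserving smooth embeddings, the intensity that pseudo-dissipation deposits in the ancillas can be reduced from the scale of the signal to the scale of the noise. With enough ancillas, the optimal factor is two for every such operation that is not canonical, whether it is a slight attenuation, a time reversal of an even number of modes, or a deep invertible network.

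These are limits of principle for classical systems. Our Hamiltonians vary on the scale $\sigma$, and we do not claim that they are easy to build.

Three questions remain open. For two or more ancillas, our lower bound concerns the peak intensity, and we do not know whether the final intensity must also double. We do not know whether the spectators in Theorem 3(b) can be removed. Finally, the construction does not cover orientation-reversing maps, such as the phase conjugation of a single mode on its own.

## Appendix A: Few ancillas

**The volume bound** – Let $U$ be a closed ball of inputs. By Liouville's theorem, $\operatorname{vol}(U)\,(\pi\sigma^2)^k$ is at most $(\pi\rho\sigma^2)^k$ times the volume of the $\delta$-neighbourhood of $f(U)$. Letting $\delta\to0$ and then shrinking $U$ gives $\rho^k\ge1/\det Df$ everywhere. Since also $\rho\ge1$, we obtain $\rho_k(f)\ge2^{b/k}$. The same argument applies to $f\times\mathrm{id}$.

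**Attenuators** – Here $2^b=m^n$. On each mode, $z\mapsto z/\sqrt m$ is the map $y\mapsto y/m$ followed by a canonical squeezing. The map $y\mapsto y/m$ is a locally uniform limit of elementary maps of slope greater than $1/m$. Applying Lemma 1 as in Sec. IV D, with each ancilla used $n/k$ times, gives $\rho_k\le m^{n/k}$. This proves Theorem 3(a).

**Spectators** – We adapt Bennett's uncomputation [16] to a register with arbitrary content, in the spirit of catalytic computation [17]. Extend $f$ to a diffeomorphism of $\mathbb C^n$, and call the spectators $z'$. For small $\epsilon>0$, apply in turn

$$
z'\mapsto z'+f(z)/\epsilon,\qquad z\mapsto z-f^{-1}(\epsilon z'),\qquad (z,z')\mapsto(\epsilon z',-z/\epsilon).
$$

The last map is the succession of $z\mapsto z+\epsilon z'$, $z'\mapsto z'-z/\epsilon$ and $z\mapsto z+\epsilon z'$. Altogether we have used $10n$ elementary maps of slope $1$. By Taylor expansion, their composition is

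$$
(z,z')\mapsto\big(f(z),\,Df(z)^{-1}z'\big)+O(\epsilon).
$$

It remains to multiply the spectators by the real $2n\times2n$ matrix $Df$, regarded as a function of the output signal in $f(B)$. Write it as $\operatorname{diag}(J,1,\dots,1)\,A_0$, where $J=\det Df$ and $\det A_0=1$.

We use a theorem of Vaserstein [18]: *for $p\ge3$, a null-homotopic continuous map from a finite-dimensional normal space into $SL_p(\mathbb R)$ is a product of elementary row additions with continuous coefficients, and their number is bounded in terms of $p$ and the dimension of the space.*

The set $f(B)$ is contractible and $2n\ge4$. Hence $A_0$ is a product of at most $V_n$ row additions, with $V_n$ depending only on $n$. Approximating their coefficients uniformly by polynomials turns them into elementary maps of slope $1$.

Finally, multiplication of one quadrature by $J$ consists of $\lfloor b\rfloor+1$ multiplications by $J^{1/(\lfloor b\rfloor+1)}$. This function exceeds $1/2$ on $f(B)$ and extends smoothly to $\mathbb C^n$ with the same property.

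Thus $f\times\mathrm{id}$ is a uniform limit of compositions of at most $b+N_n$ elementary maps of slope greater than $1/2$, where $N_n=10n+V_n+1$. Equation (7) proves Theorem 3(b). ∎

## Appendix B: Trained blocks

**Construction** – This is a nonlinear version of the usual dilation of a lossy linear circuit. Since $L<1$, the forms $\omega_t=\omega-t^2f^*\omega$ are nondegenerate for $0\le t\le1$, with uniformly bounded inverses. The form $f^*\omega$ has a primitive of at most linear growth. Moser's vector field [13] is therefore complete, and it gives diffeomorphisms $g_t$ with $g_0=\mathrm{id}$ and $g_t^*\omega=\omega_t$.

The maps $E_t(z)=(tf(z),g_t(z))$ are symplectic embeddings into $\mathbb C^n\times\mathbb C^n$. The first, $E_0(z)=(0,z)$, is reached from $(z,0)$ by swapping the two registers.

The one-form $\omega(\partial_tE_t,\cdot)$ restricts to a closed, hence exact, form on the embedded copy of $\mathbb C^n$. Extend a primitive to a tubular neighbourhood so that its full differential along the submanifold equals this one-form. After a cutoff, the resulting Hamiltonian generates $E_t$ on the unit ball. The signal output is exactly $f$.

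For signal vectors $e$ and $a$, preservation of $\omega$ gives

$$
\omega\big((D\Phi_1)^{-1}(e,0),(a,0)\big)=\omega\big((e,0),D\Phi_1(a,0)\big)=\omega(e,Df\,a).
$$

The linear part of the echo is therefore $Df^\sharp e$. This proves Theorem 4(a).

**Lower bound** – Suppose that $k<n$ and that both errors are at most $(1-L)r/2$. The final ancilla state is a continuous map from the sphere $|z|=r/2$ in $\mathbb R^{2n}$ to $\mathbb R^{2k}$. By the Borsuk–Ulam theorem, it takes the same value at some pair $z,-z$.

Let $e$ be the signal output at $z$ minus the signal output at $-z$. Then $|e|\le Lr+(1-L)r=r$. Adding $e$ to the final state for $-z$ produces exactly the final state for $z$. The echo therefore moves the input from $-z$ to $z$, a distance $r$.

The assumed accuracy allows a distance of at most $L|e|+(1-L)r/2<r$. This contradiction proves Theorem 4(b). ∎
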